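\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{^{\rm T}}
\newcommand{\E}{{\rm E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PhiM}{\boldsymbol{\Phi}}
\newcommand{\GamM}{\boldsymbol{\Gamma}}
\newcommand{\piM}{\boldsymbol{\pi}}
\newcommand{\omM}{\boldsymbol{\omega}}
\newcommand{\deM}{\boldsymbol{\delta}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\xt}{\widetilde{\mathbf{x}}}
\newtheorem{result}{Result}

\begin{document}

\title{On When Random Node Sampling Improves Adaptive Diffusion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tiglea, Candido, and Silva stated that the steady-state Network Mean-Square Deviation (NMSD) of cooperative diffusion LMS decreases when the nodes are sampled less often. Their argument approximates the error recursion and solves it on the complete graph. We study the exact recursion on arbitrary topologies. For every symmetric and primitive combination matrix, we prove that lowering the sampling probability preserves mean-square stability, and we find the smallest NMSD that sampling can approach. We prove that the NMSD is strictly increasing in the sampling probability throughout the stability region if the noise variances are equal or the network is walk-regular. For arbitrary noise variances, the same holds on every topology for step sizes up to one third of the stability limit of a single filter. For positive semidefinite combination matrices, a weighted version extends to heterogeneous nodes with colored, non-Gaussian inputs. Without symmetry the statement is false: under the Uniform rule, sampling can raise the NMSD by an unbounded factor, and can make a stable network unstable.
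\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an adaptive diffusion network, a set of nodes estimates a common parameter vector by alternating between two operations. Each node first corrects its estimate with its own data, and then averages the result with those of its neighbors~\cite{Sayed}. Measurements and multiplications can be saved by performing the first operation only with some probability $p$. This is called random node sampling. Tiglea, Candido, and Silva~\cite{TCS} observed that, for a fixed step size, it can also lower the steady-state Network Mean-Square Deviation (NMSD), and can stabilize a network that would otherwise diverge.

\subsection{Motivation}

The main statement of that work, \cite[Result~2]{TCS}, asserts that the steady-state NMSD of a stable cooperative network falls as $p$ is reduced. It is supported by simulations and by a calculation with two simplifications. The transition matrix of the second moments is replaced by a multiple of a stochastic matrix, and the topology is taken to be complete. For $V$ nodes, filter length $M$, step size $\mu$, input variance $\sigma_u^2$, and average noise variance $\bar\sigma_v^2$, this yields
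\begin{equation}\label{approx}
\text{NMSD}(\infty)\approx\frac{\mu M\bar\sigma_v^2}{V(2-\mu\sigma_u^2p)}.
\end{equation}
For $\mu\sigma_u^2=0.1$, Eq.~\eqref{approx} allows a gain of only about $0.22$~dB, whereas the introductory experiment of~\cite{TCS} shows about $3.5$~dB. Most of the effect thus lies in the terms that were discarded. Our goal is to determine when the claim holds for the exact model.

\subsection{Relations with Other Works and Major Contributions}

Networks with randomly active nodes are analyzed for sufficiently small step sizes in~\cite{ZS,RYS}. For decentralized stochastic gradient descent, \cite{VMD} expands the stationary variance to first order in the step size, and~\cite{TKS} gives upper bounds that involve all the eigenvalues of the combination matrix. Such results do not order the exact NMSD values at two sampling probabilities. In particular, the term of first order in $\mu$ does not depend on a common $p$.

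The closest exact analysis is that of Vogels, Hendrikx, and Jaggi~\cite{VHJ}. They obtain the convergence rate for isotropic Gaussian data on regular networks, without sampling or measurement noise, through an ``effective number of neighbors''. Our matrix $\m H$ resolves this quantity node by node, and the expansion that produces it is a standard renewal argument. That more mixing reduces growth or fluctuations is also the theme of Karlin's reduction principle~\cite{Karlin,Altenberg}, which concerns spectral radii, and of Junk's comparison of directed polymers~\cite{Junk}, which uses Jensen's inequality and translation invariance. Secs.~\ref{sec:sym} and~\ref{sec:het} use convexity in the same spirit. Unequal noise variances on irregular graphs need a different argument, given in Appendix~\ref{app:key}.

Our contributions are the following:
\begin{itemize}
\item For symmetric weights on any connected topology, we show that the stable sampling probabilities form an interval that starts at zero, and we obtain a sharp lower bound on the NMSD (Result~\ref{res:sym});
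\item We prove that the exact NMSD of these networks is strictly increasing in $p$. This holds in the whole stability region for equal noise variances or walk-regular networks, and for all noise profiles in a step-size range that does not depend on the network (Result~\ref{res:sym});
\item For positive semidefinite weights, we prove a weighted version that allows colored and non-Gaussian inputs and node-dependent parameters, a setting left open in~\cite{TCS} (Result~\ref{res:het});
\item We show that \cite[Result~2]{TCS} fails for the Uniform rule, so that some restriction on the weights is necessary (Result~\ref{res:unif}).
\end{itemize}

\subsection{Organization of the Paper and Notation}

Sec.~\ref{sec:prob} describes the model, and Sec.~\ref{sec:ana} contains the analysis. Sec.~\ref{sec:ex} gives the counterexamples, and Sec.~\ref{sec:conc} concludes the paper. Two proofs are placed in the appendices.

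\noindent\textbf{Notation}. Vectors and matrices are set in boldface. We write $\one$ for the vector of ones, $\m e_k$ for the $k$-th canonical vector, $\rho(\cdot)$ for the spectral radius, and $\otimes$ and $\odot$ for the Kronecker and Hadamard products. The matrix $\Diag(\m x)$ has the vector $\m x$ on its diagonal. Inequalities between vectors or matrices are entrywise.

\section{Problem Formulation}\label{sec:prob}

Each node $k\in\{1,\dots,V\}$, with $V\ge2$, observes a regressor $\m u_k(n)\in\mathbb R^M$ and the signal $d_k(n)=\m u_k\T(n)\m w_{\rm o}+v_k(n)$. The adapt-then-combine diffusion LMS algorithm with random sampling is
\begin{equation}\label{alg}
\begin{aligned}
\boldsymbol\psi_k(n)&=\m w_k(n-1)+\mu\zeta_k(n)\m u_k(n)\big[d_k(n)-\m u_k\T(n)\m w_k(n-1)\big],\\
\m w_k(n)&=\textstyle\sum_i c_{ik}\boldsymbol\psi_i(n),
\end{aligned}
\end{equation}
with deterministic initial values. Except in Sec.~\ref{sec:het}, we assume the following.
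\begin{itemize}
\item[\textbf{A1}.] The matrix $\m C=[c_{ik}]$ is nonnegative and primitive, and its columns sum to one;
\item[\textbf{A2}.] The variables $\m u_k(n)$, $v_k(n)$, and $\zeta_k(n)$, for all $k$ and $n$, are mutually independent;
\item[\textbf{A3}.] The noise $v_k(n)$ has zero mean and variance $\sigma_{v_k}^2$, and $\m s\triangleq[\sigma_{v_1}^2\ \cdots\ \sigma_{v_V}^2]\T\neq\m 0$;
\item[\textbf{A4}.] The regressors are zero-mean Gaussian with covariance $\sigma_u^2\m I$, and $\zeta_k(n)$ is Bernoulli with mean $p\in(0,1]$.
\end{itemize}
Under \textbf{A2}, the independence theory adopted in~\cite{TCS} is exact. On a connected undirected graph, \textbf{A1} holds for the Metropolis rule, which is symmetric. It also holds for the Uniform rule, given by $c_{ik}=1/|\mathcal N_k|$ for $i\in\mathcal N_k$, where the neighborhood $\mathcal N_k$ includes $k$. This rule is not symmetric in general.

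With $\wt_k(n)\triangleq\m w_{\rm o}-\m w_k(n)$, we define $\text{MSD}_k(n)\triangleq\E\{\|\wt_k(n)\|^2\}$. The NMSD is the average of these quantities over the nodes.

\section{Theoretical Analysis}\label{sec:ana}

Let $\m A\triangleq\m C\T$ and
\begin{equation}
a\triangleq\mu\sigma_u^2>0,\qquad K\triangleq M+2,\qquad \tau\triangleq(1-ap)^2,\qquad \gamma\triangleq a^2p(K-p).
\end{equation}
Let $[\m B(n)]_{ik}\triangleq\E\{\wt_i\T(n)\wt_k(n)\}$. By independence, the adaptation step multiplies the off-diagonal entries of $\m B$ by $\tau$. Since $\E\{(\m u_k\m u_k\T)^2\}=K\sigma_u^4\m I$, it multiplies the diagonal entries by $1-2ap+a^2pK=\tau+\gamma$, and it adds $\mu^2pM\sigma_u^2\sigma_{v_k}^2$ to them. Hence,
\begin{equation}\label{rec}
\m B(n)=\m A\big[\tau\m B(n-1)+\gamma\,\m I\odot\m B(n-1)+\mu^2pM\sigma_u^2\Diag(\m s)\big]\m A\T.
\end{equation}
This is the recursion of~\cite{TCS} before any approximation. Let $\PhiM$ be the nonnegative $V^2\times V^2$ matrix of its linear part. We call
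\[
\mathcal P\triangleq\{p\in(0,1]:\rho(\PhiM)<1\}
\]
the stability region. It is open in $(0,1]$ and does not depend on $\m s$. For $p\in\mathcal P$, we denote the steady-state NMSD by $\chi(p)$.

\subsection{An Exact Model of Order $V$}

Suppose that $ap<2$, i.e., $\tau<1$. Let $\nu$ be an auxiliary random variable with $\Pr\{\nu=t\}=(1-\tau)\tau^{t-1}$ for $t\ge1$, and define
\begin{equation}\label{defH}
\m Q_t\triangleq\m A^t\odot\m A^t,\qquad \m H\triangleq\E\{\m Q_\nu\},\qquad
f\triangleq\frac{\gamma}{1-\tau}=\frac{a(K-p)}{2-ap}=1-\frac{2-aK}{2-ap}.
\end{equation}
Appendix~\ref{app:model} shows that
\begin{equation}\label{stab}
p\in\mathcal P\iff ap<2\ \text{ and }\ f\rho(\m H)<1.
\end{equation}
In this case $\m G\triangleq(\m I-f\m H)^{-1}=\sum_{i\ge0}(f\m H)^i\ge\m I$, and the same appendix gives
\begin{equation}\label{msd}
\boxed{\ \text{MSD}_k(\infty)=\frac{\mu M}{2-ap}\,[\m G\m H\m s]_k,\qquad
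\chi(p)=\frac{\mu M}{V(2-ap)}\,\one\T\m G\m H\m s.\ }
\end{equation}
The rows of $\m H$ sum to at most one. If $aK<2$, which is the stability condition of a single filter, then $f\le aK/2<1$ and $\mathcal P=(0,1]$, in agreement with~\cite{TCS}.

Let $\piM$ be the probability vector such that $\m A^t\to\one\piM\T$. As $p\to0$, we have $\nu\to\infty$ in probability. Therefore, $\m H\to\one(\piM\odot\piM)\T$ and $f\rho(\m H)\to aK\|\piM\|^2/2$. All sufficiently small $p$ are thus unstable if $aK\|\piM\|^2>2$. They are stable if $aK\|\piM\|^2<2$, and then
\begin{equation}\label{limit}
\chi(0^+)=\frac{\mu M\sum_k\pi_k^2\sigma_{v_k}^2}{2-aK\|\piM\|^2}.
\end{equation}

\subsection{Sensitivity to the Sampling Probability}\label{sec:sens}

In this subsection and the next, $\m C$ is symmetric. Then so are $\m Q_t$, $\m H$, and $\m G$, and $\piM=\one/V$. For $p\in\mathcal P$, define
\begin{equation}\label{zbr}
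\m z\triangleq\m G\m H\one,\qquad \m b\triangleq\m G\one=\one+f\m z,\qquad \m r\triangleq\m b-\m z=\m G(\one-\m H\one).
\end{equation}
Note that $\m z=\m H\m b$ and that $\chi(p)=\mu M\,\m s\T\m z/[V(2-ap)]$.

Suppose that $y\triangleq1-ap>0$. Then $\nu$ takes every positive integer value with positive probability. Since $\m Q_t\one\le\one$ and $\m Q_t\one\to\one/V$, we get $\m H\one<\one$. Consequently, $\m r>\m 0$ and $\m H\m r>\m 0$.

Let $\nu'$ be an independent copy of $\nu$. Then
\begin{equation}\label{defN}
\m N\triangleq-(1-\tau)\frac{d\m H}{d\tau}=\E\{\nu(\m Q_\nu-\m Q_{\nu+1})\}=\m H-\E\{\m Q_{\nu+\nu'}\},
\end{equation}
because the coefficient of $\m Q_t$ in each expression is $(1-\tau)[t\tau^{t-1}-(t-1)\tau^{t-2}]$.

The vector $\widehat{\m z}\triangleq\m z/(1+y)$ satisfies $(1+y)\widehat{\m z}=\m H[\one+(aK-1+y)\widehat{\m z}]$. We differentiate this identity with respect to $y$, using $\tau=y^2$ and $(\m I-\m H)\m z=\m H\m r$, to obtain
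\[
-(1+y)(\m I-f\m H)\frac{d\widehat{\m z}}{dy}=\frac{2y}{1-\tau}\m N\m b+\frac{1}{1+y}\m H\m r.
\]
Hence, for $p\in\mathcal P$ with $ap<1$,
\begin{equation}\label{deriv}
\boxed{\ \chi'(p)=\frac{2\mu May}{V(1+y)(1-\tau)}\;\m s\T\m G(\m N\m b+\kappa\m H\m r),\qquad \kappa\triangleq\frac{1-y}{2y}.\ }
\end{equation}
The term in $\kappa$ is positive, and it is the only one present when $\m C=\one\one\T/V$. The term in $\m N$ accounts for the additional averaging that takes place between adaptations when $p$ is lowered. Its sign is not evident, since $\m N$ generally has negative entries.

\subsection{Networks with Symmetric Weights}\label{sec:sym}

\subsubsection{Equal noise variances}
Let $\m s$ be a multiple of $\one$, and suppose first that $ap<1$. The columns of $\m C^{t'}$ sum to one, so Jensen's inequality gives
\[
\Big(\sum_i[\m C^t]_{ji}[\m C^{t'}]_{ik}\Big)^2\le\sum_i[\m C^t]_{ji}^2[\m C^{t'}]_{ik},
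\]
that is, $\m Q_{t+t'}\le\m Q_t\m C^{t'}$. By~\eqref{defN}, $\m N\ge\m H(\m I-\m P)$, where $\m P\triangleq\E\{\m C^\nu\}$ is symmetric and stochastic. Using $\m b\ge\m0$, $\m H\m b=\m z$, and $\m b=\one+f\m z$, we obtain
\begin{equation}
\one\T\m G\m N\m b=\m b\T\m N\m b\ge\m z\T(\m I-\m P)(\one+f\m z)=f\,\m z\T(\m I-\m P)\m z\ge0.
\end{equation}
Thus $\chi'(p)>0$ by~\eqref{deriv}.

In the range $ap\ge1$, both $\tau$ and $\gamma$ increase with $p$, since $K\ge3$. The entries of $\PhiM$ are then nondecreasing, and the nonnegative forcing term of~\eqref{rec} is proportional to $p$. So $\chi$ is strictly increasing there as well. By continuity, $\chi$ is strictly increasing on every interval contained in $\mathcal P$.

\subsubsection{The stability region}
Take $p_1\in\mathcal P$, and let $(p_0,p_1]$ be the largest interval of this form contained in $\mathcal P$. Suppose that $p_0>0$. Then $p_0\notin\mathcal P$, because $\mathcal P$ is open. By~\eqref{msd} and the monotonicity just proved for $\m s=\one$,
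\[
\sum_{i\ge0}f^i\,\one\T\m H^{i+1}\one\le\frac{2V\chi(p_1)}{\mu M}\qquad\text{for all }p\in(p_0,p_1].
\]
Each term is nonnegative, and is continuous at $p_0$ since $0<ap_0<2$. The series is therefore finite at $p_0$. This gives $f\rho(\m H)<1$ at $p_0$, which contradicts~\eqref{stab}. Hence, $(0,p_1]\subset\mathcal P$.

\subsubsection{A lower bound}
The Cauchy--Schwarz inequality gives $\m Q_t\one\ge\one/V$, so $\m H^i\one\ge V^{-i}\one$. For $p\in\mathcal P$, it follows that $f<V$ and $\m z\ge\one/(V-f)$. Moreover,
\[
(2-ap)(V-f)=2V-aK-(V-1)ap.
\]
Thus $\mathcal P\neq\emptyset$ requires $aK<2V$, and the converse was shown above~\eqref{limit}. With $\bar\sigma_v^2=\one\T\m s/V$, we conclude that, for every $\m s$,
\begin{equation}\label{floor}
\boxed{\ \chi(p)\ge\frac{\mu M\bar\sigma_v^2}{2V-aK-(V-1)ap}>\frac{\mu M\bar\sigma_v^2}{2V-aK}=\chi(0^+).\ }
\end{equation}
The first inequality is an equality for $\m C=\one\one\T/V$.

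\subsubsection{Unequal noise variances}
Suppose that, for each $t$, the entry $[\m C^{2t}]_{kk}=[\m Q_t\one]_k$ does not depend on $k$. This holds for walk-regular networks, such as rings, tori, and hypercubes with Metropolis weights. Then $\m H\one$, and hence $\m z$, is a multiple of $\one$. So $\chi$ depends on $\m s$ only through $\bar\sigma_v^2$, and the case of equal variances applies.

On a general topology, every entry of the vector in~\eqref{deriv} must be controlled. Appendix~\ref{app:key} proves that
\begin{equation}\label{key}
aK\le2/3\quad\Longrightarrow\quad\m G(\m N\m b+\kappa\m H\m r)>\m 0\quad\text{for all }p\in(0,1].
\end{equation}
Together, these steps establish our main result.

\begin{result}[Symmetric weights]\label{res:sym}
Assume \textbf{A1}--\textbf{A4}, and let $\m C$ be symmetric.
\begin{enumerate}
\item[(i)] The stability region $\mathcal P$ is nonempty if and only if $\mu<2V/[(M+2)\sigma_u^2]$. If $p\in\mathcal P$, then $(0,p]\subset\mathcal P$.
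\item[(ii)] The bound~\eqref{floor} holds for every $p\in\mathcal P$ and every noise profile. In particular, the infimum of the steady-state NMSD is approached as $p\to0$, and it does not depend on the topology.
\item[(iii)] The steady-state NMSD is strictly increasing in $p$ on $\mathcal P$ if at least one of the following conditions holds:
\begin{enumerate}
\item[(a)] the noise variances are equal;
\item[(b)] for each $t\ge1$, the matrix $\m C^{2t}$ has a constant diagonal;
\item[(c)] $\mu\le2/[3(M+2)\sigma_u^2]$.
\end{enumerate}
\end{enumerate}
\end{result}

We point out three consequences. First, $\chi$ is linear in $\m s$. If the noise variances are drawn at random with a common mean, as in the experiments of~\cite{TCS}, then by (a) the expected NMSD is strictly increasing on all of $\mathcal P$. Second, for equal variances and under (c), Eqs.~\eqref{msd} and~\eqref{key} show that the MSD of every individual node is strictly increasing in $p$.

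Third, the gain need not be slight. For $aK<2$, we have $\m z\le\one/(1-f)$, and so
\begin{equation}
\frac{2V-aK}{2V-aK-(V-1)a}\le\frac{\chi(1)}{\chi(0^+)}\le\frac{2V-aK}{2-aK}.
\end{equation}
The complete graph attains the lower bound. The upper bound exceeds $V$, and it is approached by $\m C=(1-\epsilon)\m I+\epsilon\one\one\T/V$ as $\epsilon\to0$, since then $\m H\to\m I$ at $p=1$. The topology behind~\eqref{approx} is thus the one on which sampling gains the least. For $V=20$, $M=10$, and $a=0.1$, the two bounds are about $0.22$~dB and $16.9$~dB.

\subsection{Heterogeneous Nodes and General Inputs}\label{sec:het}

We now keep \textbf{A1}--\textbf{A3} and drop \textbf{A4}. Node $k$ has its own step size $\mu_k$ and is sampled with probability $pq_k$, where $q_k\in(0,1]$ is fixed. Its regressors are identically distributed over time, with any distribution that has finite fourth moments, and $\m R_k\triangleq\E\{\m u_k\m u_k\T\}$. In exchange, we take $\m C$ to be symmetric and positive semidefinite. Any symmetric rule acquires this property when $\m C$ is replaced by $(\m I+\m C)/2$.

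The second-moment matrix $\m X(n)$ of the stacked error vector satisfies
\[
\m X(n)=\mathcal G\big(\mathcal D_p(\m X(n-1))+p\m Y\big).
\]
Here $\mathcal G(\m X)=(\m C\otimes\m I)\m X(\m C\otimes\m I)$ and $\mathcal D_p(\m X)=\E\{(\m I-\m F)\m X(\m I-\m F)\}$. The matrices $\m F$ and $\m Y$ are block diagonal, with blocks $\mu_k\zeta_k\m u_k\m u_k\T$ and $\mu_k^2q_k\sigma_{v_k}^2\m R_k$, respectively. Stability means that $\rho(\mathcal G\mathcal D_p)<1$.

We can write $\mathcal D_p=\mathcal I-p\mathcal W+p^2\mathcal V$, where $\mathcal W$ and $\mathcal V$ do not depend on $p$. Block $(i,k)$ of $\mathcal V(\m X)$ is $\mu_i\mu_kq_iq_k\m R_i\m X_{ik}\m R_k$ for $i\neq k$, and is zero for $i=k$. On symmetric matrices with the trace inner product, all these operators are self-adjoint. Moreover, $\mathcal V$, $\mathcal G$, and $\mathcal I-\mathcal G$ are positive semidefinite. Therefore,
\[
\mathcal K_p\triangleq\frac{\mathcal I-\mathcal G^{1/2}\mathcal D_p\mathcal G^{1/2}}{p}=\frac{\mathcal I-\mathcal G}{p}+\mathcal G^{1/2}(\mathcal W-p\mathcal V)\mathcal G^{1/2}
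\]
is nonincreasing in $p$ in the semidefinite order.

A linear map that preserves a proper cone has its spectral radius as an eigenvalue~\cite[Ch.~1]{BP}. The map $\mathcal G\mathcal D_p$ preserves the cone of positive semidefinite matrices, and it has the same eigenvalues as $\mathcal G^{1/2}\mathcal D_p\mathcal G^{1/2}$. Stability is thus equivalent to $\mathcal K_p$ being positive definite. In that case,
\[
\Tr\{\m Y\m X(\infty)\}=\big\langle\mathcal G^{1/2}\m Y,\ \mathcal K_p^{-1}\mathcal G^{1/2}\m Y\big\rangle,
\]
which is nondecreasing in $p$. In terms of the excess mean-square errors $\text{EMSE}_k\triangleq\Tr\{\m R_k\m X_{kk}(\infty)\}$, we have proved the following.

\begin{result}[Heterogeneous networks]\label{res:het}
In the setting of this subsection, stability at $p$ implies stability on $(0,p]$. On the stability region, $\sum_k\mu_k^2q_k\sigma_{v_k}^2\,\mathrm{EMSE}_k$ is nondecreasing in $p$. In particular, the network EMSE is nondecreasing in $p$ if $\mu_k^2q_k\sigma_{v_k}^2$ does not depend on $k$, whatever the input distributions.
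\end{result}

\section{Counterexamples for the Uniform Rule}\label{sec:ex}

We return to \textbf{A1}--\textbf{A4}. For the Uniform rule, $\pi_k=|\mathcal N_k|/\sum_i|\mathcal N_i|$. Repeated averaging then concentrates the weight on the nodes of high degree, and a small $p$ gives it more time to do so.

\subsection{Steady-State Performance}

Fix any $M$ and $\mu$ with $aK<2$, so that $\mathcal P=(0,1]$. Attach a path of $m^2$ further nodes to one node of a clique of $m\ge2$ nodes. Then $V=m^2+m$ and $\sum_i|\mathcal N_i|=4m^2$. Let $j$ be another node of the clique, so that $\pi_j=1/(4m)$, and take $\m s=\m e_j$. By~\eqref{limit},
\[
V\chi(0^+)\ge\mu MV\pi_j^2/2\ge\mu M/32.
\]

Now let $p=1$. The entries of $\m A\m e_j$ are at most $1/m$, and so are those of $\m A^t\m e_j$ for $t\ge1$. The rows of each $\m Q_t$ sum to at most one, so the entries of $\m Q_{t_0}\cdots\m Q_{t_i}\m e_j$ are at most $m^{-2}$. This vector vanishes at distance greater than $t_0+\dots+t_i$ from $j$, so it has at most $m+t_0+\dots+t_i$ nonzero entries. Averaging over independent copies of $\nu$ in~\eqref{msd} gives
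\[
V\chi(1)\le\frac{\mu M}{(2-a)m^2}\sum_{i\ge0}f^i\Big(m+\frac{i+1}{1-\tau}\Big).
\]
Since $f<1$ and $\tau<1$ do not depend on $m$, we get $\chi(0^+)/\chi(1)>c\sqrt V$, where $c>0$ depends only on $a$ and $M$. By continuity, this persists if the other nodes have sufficiently small positive noise variances.

\subsection{Stability}

Take $M=100$, $a=1$, and the complete bipartite graph with parts of $10$ and $m=11000$ nodes. For $p=1$, we have $\tau=0$, $f=101$, and $\m H=\m A\odot\m A$. Let $\m x$ equal $1/100$ on the small part and $1$ on the large part. On these parts, the entries of $\m H\m x$ are, respectively,
\[
\frac{m+1/100}{(m+1)^2}<\frac1{11000}\qquad\text{and}\qquad\frac{1+10/100}{11^2}=\frac1{110}.
\]
Thus $\m H\m x\le\m x/110$, so $f\rho(\m H)\le101/110$ and $1\in\mathcal P$.

On the small part, however, $\pi_k=(m+1)/(21m+10)>1/21$. Hence $aK\|\piM\|^2>1020/441>2$, and all sufficiently small $p$ are unstable.

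\begin{result}[Uniform weights]\label{res:unif}
For every $M$ and every $0<\mu<2/[(M+2)\sigma_u^2]$, there exist $c>0$ and arbitrarily large connected networks, with Uniform weights and positive noise variances, such that $\chi(0^+)>c\sqrt V\,\chi(1)$. There also exist a connected network with Uniform weights, a filter length, and a step size for which the algorithm is mean-square stable at $p=1$ and unstable for all sufficiently small $p>0$.
\end{result}

\section{Conclusions}\label{sec:conc}

Whether random sampling helps depends on the combination rule. With symmetric weights, sampling less never destroys stability, and the NMSD approaches its infimum as $p\to0$ on every topology. The improvement is strictly monotone under each condition of Result~\ref{res:sym}(iii). With Uniform weights, both the steady-state and the stability benefits can be reversed. One case of the symmetric problem remains open. We have neither proved nor disproved monotonicity when conditions (a), (b), and (c) all fail, although parts (i) and (ii) still apply there. We do not claim that the constant in (c) is optimal.

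\appendices

\section{Deriving~\eqref{stab} and~\eqref{msd}}\label{app:model}

Let $\GamM\triangleq\m A\otimes\m A$, and let $\m J$ be the $V^2\times V$ matrix that maps $\m x$ to the vectorization of $\Diag(\m x)$. Then
\[
\PhiM=\tau\GamM+\gamma\GamM\m J\m J\T,\qquad \m J\T\GamM^t\m J=\m Q_t.
\]
Since $\PhiM\ge\tau\GamM$ and $\GamM$ is stochastic, stability requires $\tau<1$. Assume this, and put $\m W\triangleq(\m I-\tau\GamM)^{-1}\GamM$, so that $\m J\T\m W\m J=\m H/(1-\tau)$. Expanding the powers of $\PhiM$ and grouping the nonnegative terms by their number of factors $\gamma$, we get
\[
\sum_{n\ge0}\PhiM^n=\sum_{i\ge0}(\gamma\m W\m J\m J\T)^i(\m I-\tau\GamM)^{-1}.
\]
The left-hand side is finite if and only if $\rho(\PhiM)<1$. The right-hand side is finite if and only if $\rho(\gamma\m W\m J\m J\T)=\rho(\gamma\m J\T\m W\m J)=f\rho(\m H)<1$. This proves~\eqref{stab}. The vector of steady-state MSDs is then
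\[
\mu^2pM\sigma_u^2\,\m J\T\sum_{n\ge0}\PhiM^n\GamM\m J\m s=\frac{\mu^2pM\sigma_u^2}{1-\tau}\sum_{i\ge0}(f\m H)^i\m H\m s,
\]
and $1-\tau=ap(2-ap)$ gives~\eqref{msd}.

\section{Proving~\eqref{key}}\label{app:key}

Let $\m C$ be symmetric and $aK\le2/3$. Since $K\ge3$, we have $a\le2/9$ and $7/9\le y<1$. Together with $f\le aK/2$, this gives
\begin{equation}\label{ranges}
0<f\le\frac13,\qquad 0<\varepsilon\triangleq\frac{1-\tau}{1+\tau}\le\frac{16}{65}.
\end{equation}
From~\eqref{zbr} and $\m r>\m0$,
\begin{equation}\label{bbound}
\one\le\m b=\frac{\one-f\m r}{1-f}\le\frac{\one}{1-f}.
\end{equation}
Define
\[
\m S\triangleq\E\{\m C^{2\nu}\},\qquad \m Z\triangleq\E\{\m C^\nu\Diag(\m b)\m C^\nu\},\qquad
\bar b\triangleq1+\frac{f}{4(1-f)},\qquad \deM\triangleq\frac{\m b}{\bar b}-\one.
\]
The diagonal of the symmetric matrix $\m Z$ is $\m H\m b=\m z$, so $b_k=1+fZ_{kk}$. The matrix $\m S$ is symmetric, stochastic, and positive semidefinite. We use its Dirichlet form
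\[
\mathcal E(\m x)\triangleq\m x\T(\m I-\m S)\m x=\sum_{i<k}S_{ik}(x_i-x_k)^2,
\]
and the vector $\omM\ge\m0$ with entries $\omega_k\triangleq\mathcal E(\m Z\m e_k)/\bar b^2$. We will prove that
\begin{equation}\label{sub}
\m N\m b+\kappa\m H\m r>\frac{\bar b}{2}(\m I-f\m H)\omM.
\end{equation}
Multiplying~\eqref{sub} by $\m G\ge\m I$ gives~\eqref{key}. The idea is that $\m N\m b$ can have negative entries only because $\m b$ varies across the network, and that $\omM$ controls this variation.

Fix a node $j$. Let $\m x_t\triangleq\m C^t\m e_j$ and $\xt_t\triangleq\deM\odot\m x_t$, and put
\[
E_0\triangleq\E\{\mathcal E(\m x_\nu)\},\qquad E_1\triangleq\E\{\mathcal E(\xt_\nu)\}.
\]

\subsection{Separating Odd and Even Times}

For any vector $\m g$, let $q_t(\m g)\triangleq[\m Q_t\m g]_j=\m x_t\T\Diag(\m g)\m x_t$. Define the linear functionals
\[
\mathcal O(\m g)\triangleq\varepsilon\,\E\big\{1_{\{\nu\text{ odd}\}}[q_\nu(\m g)-q_{\nu+1}(\m g)]\big\},\qquad
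\mathcal T(\m g)\triangleq(1-\varepsilon)\,\E\big\{\lceil\nu/2\rceil[q_\nu(\m g)-q_{\nu+2}(\m g)]\big\}.
\]
Since $(1-\varepsilon)/\tau=1+\varepsilon$, the coefficient of $q_t-q_{t+1}$ in $\mathcal O+\mathcal T$ is $\Pr\{\nu=t\}$ times
\[
\varepsilon1_{\{t\text{ odd}\}}+(1-\varepsilon)\lceil t/2\rceil+(1+\varepsilon)\lfloor t/2\rfloor=t.
\]
By~\eqref{defN}, $[\m N\m g]_j=\mathcal O(\m g)+\mathcal T(\m g)$. The last expression in~\eqref{defN} also gives $[\m N\one]_j=\E\{\|\m x_\nu\|^2-\|\m x_{\nu+\nu'}\|^2\}=E_0$.

We have $\mathcal O(\one)\ge0$ because $\|\m x_t\|$ is nonincreasing, and $\mathcal O(\m r)\le\varepsilon[\m H\m r]_j$ because $\m r>\m0$. Moreover, $1/(1-f)\ge\bar b$ and $f/(1-f)\le1/2$. Hence, by~\eqref{bbound},
\[
\mathcal O(\m b)\ge\bar b\,\mathcal O(\one)-\frac\varepsilon2[\m H\m r]_j.
\]
The inequality $\kappa>\varepsilon/2$ holds because it reduces to $1+y^2>y(1+y)$. Since $\mathcal T(\m b)=\bar b[\mathcal T(\one)+\mathcal T(\deM)]$ and $[\m H\m r]_j>0$, we arrive at
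\begin{equation}\label{step1}
[\m N\m b+\kappa\m H\m r]_j>\bar b\,[E_0+\mathcal T(\deM)].
\end{equation}

\subsection{Controlling the Variation of $\m b$}

For $i\ne k$, positive semidefiniteness and stochasticity give $2S_{ik}\le S_{ii}+S_{kk}\le2-2S_{ik}$, so $S_{ik}\le1/2$. By~\eqref{bbound}, $0\le fZ_{ik}\le fS_{ik}/(1-f)\le2(\bar b-1)$. Therefore,
\[
\Big|\frac{1+fZ_{ik}}{\bar b}-1\Big|\le\frac{\bar b-1}{\bar b}=\frac{f}{4-3f}\le\frac19.
\]
Since $b_k=1+fZ_{kk}$, every vector $\m x$ satisfies the identity
\[
\delta_ix_i-\delta_kx_k=\Big(\frac{1+fZ_{ik}}{\bar b}-1\Big)(x_i-x_k)+\frac f{\bar b}\,x_i(Z_{ii}-Z_{ki})-\frac f{\bar b}\,x_k(Z_{kk}-Z_{ik}).
\]
We apply the Cauchy--Schwarz inequality to these three terms with the weights $1/9$, $f$, and $f$, whose sum is at most $7/9$. This gives
\[
\frac97(\delta_ix_i-\delta_kx_k)^2\le\frac19(x_i-x_k)^2+\frac f{\bar b^2}\big[x_i^2(Z_{ii}-Z_{ki})^2+x_k^2(Z_{kk}-Z_{ik})^2\big].
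\]
Multiply by $S_{ik}$ and sum over $i<k$. Since $\sum_{i\neq k}S_{ik}(Z_{kk}-Z_{ik})^2\le\mathcal E(\m Z\m e_k)$, we get
\[
\frac97\mathcal E(\deM\odot\m x)\le\frac19\mathcal E(\m x)+f\sum_kx_k^2\omega_k.
\]
Taking $\m x=\m x_\nu$ and averaging over $\nu$ yields
\begin{equation}\label{step2}
f[\m H\omM]_j\ge\frac97E_1-\frac19E_0.
\end{equation}

\subsection{A Spectral Inequality}

It remains to show that
\begin{equation}\label{step3}
\frac{17}9E_0+2\mathcal T(\deM)+\frac97E_1-\omega_j\ge0.
\end{equation}
Indeed, \eqref{step2} and~\eqref{step3} give $2[E_0+\mathcal T(\deM)]\ge\omega_j-f[\m H\omM]_j$, and~\eqref{step1} then gives~\eqref{sub}.

From the definitions,
\[
\m Z\m e_j/\bar b=\E\{\m C^\nu(\m x_\nu+\xt_\nu)\},\qquad
q_t(\deM)-q_{t+2}(\deM)=\m x_t\T(\m I-\m C^2)(\xt_t+\xt_{t+2}).
\]
The left-hand side of~\eqref{step3} thus splits into a sum over an orthonormal basis of eigenvectors of $\m C$. Consider one of them, with eigenvalue $\lambda\in[-1,1]$. Let $\xi\lambda^t$ and $g_t$ be the coordinates of $\m x_t$ and $\xt_t$ along it; both sequences are bounded. The corresponding eigenvalue of $\m I-\m S$ is
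\[
\ell\triangleq1-\E\{\lambda^{2\nu}\}=\frac{1-\lambda^2}{1-\tau\lambda^2}\in[0,1].
\]
If $\lambda=0$, the contribution of this eigenvector is $\frac97\E\{g_\nu^2\}\ge0$. Otherwise, we shift the index in the terms that contain $g_{t+2}$, and find that the contribution is $\ell\Psi$, where
\[
\Psi\triangleq\frac{17}9\xi^2(1-\ell)+2\xi\,\E\{\lambda^\nu\varphi_\nu g_\nu\}+\frac97\E\{g_\nu^2\}-\big[\xi(1-\ell)+\E\{\lambda^\nu g_\nu\}\big]^2
\]
and
\[
\varphi_t\triangleq(1-\varepsilon)(1-\tau\lambda^2)\Big[\lceil t/2\rceil+\frac{\lceil t/2\rceil-1}{\tau^2\lambda^2}\Big].
\]

Let $U\triangleq\lambda^\nu/\sqrt{1-\ell}$, so that $\E\{U^2\}=1$. Under the law of $\nu$ reweighted by $U^2$, the variable $\lceil\nu/2\rceil$ is geometric on $\{1,2,\dots\}$ with ratio $\tau^2\lambda^4$. Its mean is $1/(1-\tau^2\lambda^4)$, and its standard deviation is $\tau\lambda^2/(1-\tau^2\lambda^4)$. Under this law, the mean and the standard deviation of $\varphi_\nu$ are therefore
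\[
\frac{(1-\varepsilon)(1+\lambda^2)}{1+\tau\lambda^2}=1-\eta\qquad\text{and}\qquad\frac{(1+\varepsilon)(1+\tau^2\lambda^2)}{1+\tau\lambda^2}=1+\eta,
\]
where
\begin{equation}\label{eta}
\eta\triangleq\varepsilon\,\frac{1-\tau\lambda^2}{1+\tau\lambda^2}=\frac{\varepsilon^2}{1-(1-\varepsilon)\ell}\le\varepsilon.
\end{equation}
In other words, in the space of square-integrable functions of $\nu$, the variable $U\varphi_\nu$ has component $1-\eta$ along $U$ and an orthogonal part of norm $1+\eta$.

Let $\alpha$ be the component of $g_\nu$ along $U$, let $\beta$ be the norm of its orthogonal part, and put $X\triangleq\xi\sqrt{1-\ell}$. Then
\[
\Psi\ge\frac{17}9X^2+2(1-\eta)X\alpha-2(1+\eta)|X|\beta+\frac97(\alpha^2+\beta^2)-(1-\ell)(X+\alpha)^2.
\]
The right-hand side is a strictly convex quadratic in $(\alpha,\beta)$. Minimizing it gives
\[
\Psi\ge X^2\Big[\frac89+\ell-\frac{7(\ell-\eta)^2}{2+7\ell}-\frac79(1+\eta)^2\Big]
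=X^2\,\frac{2+25\ell-28\eta-77\eta^2+7\ell\eta(4-7\eta)}{9(2+7\ell)}.
\]
The last term of the numerator is nonnegative, since $\eta\le\varepsilon<1/4$. By~\eqref{eta}, $\eta$ is a positive convex function of $\ell\in[0,1]$. Hence $2+25\ell-28\eta-77\eta^2$ is concave in $\ell$, and it suffices to check the two endpoints.

At $\ell=0$, Eq.~\eqref{ranges} gives $\eta=\varepsilon^2\le256/4225<0.061$, and $28(0.061)+77(0.061)^2<1.995<2$. At $\ell=1$, we have $\eta<1/4$, and $27-7-77/16>0$. Thus $\Psi\ge0$ for every eigenvector. This proves~\eqref{step3}, and with it~\eqref{key}.

\begin{thebibliography}{99}
\bibitem{Sayed} A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, no.~4--5, 2014.
\bibitem{TCS} D.~G. Tiglea, R.~Candido, and M.~T.~M. Silva, ``On the impact of random node sampling on adaptive diffusion networks,'' arXiv:2403.17323, 2024.
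\bibitem{ZS} X.~Zhao and A.~H. Sayed, ``Asynchronous adaptation and learning over networks, Parts I--III,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, 2015.
\bibitem{RYS} E.~Rizk, K.~Yuan, and A.~H. Sayed, ``Diffusion learning with partial agent participation and local updates,'' arXiv:2505.11307, 2025.
\bibitem{VMD} L.~Versini, P.~Mangold, and A.~Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.
\bibitem{TKS} Y.~Takezawa, A.~Koloskova, and S.~U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{VHJ} T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap: The role of the topology in decentralized learning,'' in \emph{Proc. NeurIPS}, 2022, arXiv:2206.03093.
\bibitem{Karlin} S.~Karlin, ``Classifications of selection-migration structures and conditions for a protected polymorphism,'' \emph{Evolutionary Biology}, vol.~14, 1982.
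\bibitem{Altenberg} L.~Altenberg, ``Resolvent positive linear operators exhibit the reduction phenomenon,'' arXiv:1108.4546, 2011.
\bibitem{Junk} S.~Junk, ``Comparison of partition functions in a space-time random environment,'' arXiv:1811.03684, 2018.
\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Philadelphia, PA: SIAM, 1994.
\end{thebibliography}

\end{document}
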